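\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}

\title{Exponentially small stability radii of dissipative Hamiltonian differential-algebraic systems with component tolerances, few dampers and few gyrators}
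\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real dissipative Hamiltonian differential-algebraic systems with $k$ uncertain masses or capacitances, each known to a relative tolerance $\delta$, in which damping and gyroscopic coupling act through $m$ ports. Suppose that the number of natural frequencies in some octave is at least a fixed fraction of $k$. We prove that, for fixed $\delta$ and large $k/m$, some admissible component values bring the system within relative structured distance $e^{-ck/m}$ of a system with an undamped mode. The constant $c>0$ depends only on $\delta$ and the fraction. It does not depend on the interconnection, the position or strength of the dampers, or the index. Chains of oscillators show that the order $k/m$ of the exponent is optimal. In contrast, a system with one damper and unrestricted gyroscopic coupling can keep a distance of order $k^{-2}$ for all $\delta\le 1/4$. The proof applies the pigeonhole principle to the solutions of an auxiliary nonlinear network.
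\end{abstract}

MSC Classification: 93D09, 93D20, 15A22, 94C05

\section{Introduction}\label{sec:intro}

We consider real linear time-invariant \emph{dissipative Hamiltonian differential-algebraic equations (dHDAEs)}
\begin{equation}\label{dhdae}
E\dot x=(J-R)x,\qquad E=E^T\ge0,\quad J=-J^T,\quad R=R^T\ge0 .
\end{equation}
Such a system is \emph{robustly asymptotically stable} if the pair $(E,J-R)$ is regular, has index at most one, and has all its finite eigenvalues in the open left half plane \cite{BMPS26,ByeN93}. We ask how much of this robustness is left when the components of the system have tolerances.

The coefficients are partitioned into blocks of sizes $n_1$ and $n_2$ as
\begin{equation}\label{blocks}
E(S)=\begin{bmatrix}ASA^T&0\\0&E_2\end{bmatrix},\qquad
J=\begin{bmatrix}J_1&-F^T\\F&J_2\end{bmatrix},\qquad
R=\begin{bmatrix}R_1&R_{12}\\R_{12}^T&R_2\end{bmatrix},
\end{equation}
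where $A\in\R^{n_1,k}$ and $E_2\ge0$. The columns of $A$ represent $k$ \emph{components}, and the \emph{device matrix} $S\in\R^{k,k}$ contains their values relative to the nominal ones. The nominal system has $E=E(I)$. Every real dHDAE with block diagonal $E$ can be written in this way. The system is \emph{reciprocal} if $J_1$, $J_2$ and $R_{12}$ vanish. Two of the motivating models in \cite{BMPS26} are of this kind.

\begin{example}\label{ex:circuit}
In the modified nodal analysis of an RLC circuit, let $A_C$, $A_L$, $A_V$ be the incidence matrices of the capacitors, inductors and voltage sources, and let $C$ be the diagonal capacitance matrix. Then $A=A_CC^{1/2}$ and $F=[A_L\ A_V]^T$, and $E_2$ consists of the inductance matrix and a zero block. The rank of $R_1$ is at most the number of resistors. A gyrator adds a term of rank at most two to $J_1$.
\end{example}

\begin{example}\label{ex:mech}
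A mechanical or acoustic model $M\ddot p+(D+G)\dot p+Kp=0$ with lumped mass matrix $M$, damping matrix $D\ge0$, gyroscopic matrix $G=-G^T$ and stiffness matrix $K>0$ has the form \eqref{blocks} with $x=(\dot p,p)$ and
\[
A=M^{1/2},\qquad E_2=F=K,\qquad R_1=D,\qquad J_1=-G .
\]
The remaining blocks are zero.
\end{example}

Structured stability radii of dissipative Hamiltonian systems were introduced in \cite{MehMS16} and developed further in \cite{AliMM20,BMPS25,MehMS17,MehMW21}. For dHDAEs, Benner, Mehrmann, Prajapati and Sharma \cite{BMPS26} give formulas and bounds for the distances to singularity, to higher index and to purely imaginary eigenvalues. Their perturbations preserve symmetry and semidefiniteness and are otherwise full matrices. As they observe for circuits, however, modeling errors occur in the device matrices, while the interconnection is fixed.

For such errors the qualitative theory can be very optimistic. A chain of oscillators with a damper at one end is asymptotically stable for all positive masses, and graph conditions for this parameter-independent stability are given in \cite{KoeBSP17}. On the other hand, irregularity localizes vibrations in chains \cite{And58,Hod82}, and exponentially small spectral gaps are known for certain oscillator lattices with impurities or disorder \cite{BecM23}. These results use the geometry of the network. They leave open whether a better interconnection, with long-range couplings and well placed dampers, can make a few dampers robustly effective for many modes.

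We show that this is impossible if a fixed fraction of the natural frequencies lies in one octave, unless many gyrators are used. Let $m$ bound the sum of the ranks of $R_1,R_2,J_1,J_2$. We allow each component a relative error $\delta$, and we let $\rho_\delta$ be the size of the smallest further symmetric perturbation of $S$ that destroys robust asymptotic stability. The results are as follows.
\begin{itemize}
\item If at least $\theta k$ natural frequencies lie in one octave and $k/m$ is large, then $\rho_\delta\le e^{-ck/m}$ with $c=c(\delta,\theta)>0$ (Theorem~\ref{thm:main}). For a nominally stable system, the tolerances alone then produce a damping ratio that is at most $4(k+n_2)$ times this bound (Corollary~\ref{cor:damping}).
\item For fixed $\delta\le1/4$ the order $k/m$ of the exponent is optimal. If $k$ squared frequencies lie in a band whose relative half-width $\beta$ is much smaller than $\delta$, and $k/m\ge2$ is an integer, then the best achievable radius is $\delta\,(\Theta(\beta/\delta))^{k/m-1}$ (Corollary~\ref{cor:law}).
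\item With one damper and gyroscopic coupling of rank at most $k$, one can achieve $\rho_\delta\ge1/(32k^2)$ for all $\delta\le1/4$, even if all natural frequencies coincide (Theorem~\ref{thm:lower}).
\end{itemize}
For $\delta$ much smaller than the bandwidth, we do not determine the optimal dependence of the exponent on $\delta$.

In the proof we replace each component by a fictitious nonlinear one whose slope stays within the tolerance. At a suitable frequency the resulting real equation has exponentially many solutions. Two of them nearly agree at the $m$ ports, and their difference solves a \emph{linear} equation with admissible component values. Counting solutions by a mean absolute determinant is the Kac--Rice method, used for disordered elastic lines by Fyodorov, Le Doussal, Rosso and Texier \cite{FyoLRT18}. Subtracting two objects with nearly equal images is the idea behind Siegel's lemma and Beck's partial coloring method \cite{Bec81}. We are not aware of an earlier use of these ideas for stability radii. An exponential law in the ratio of states to inputs is known for the control energy of stable symmetric networks \cite{PasZB14}, but it involves neither oscillatory dynamics nor perturbations.

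Section~\ref{sec:prelim} contains the definitions and a reduction of the problem. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:examples} discusses the frequency assumption by means of two examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\cV_\delta$ for the set of real diagonal matrices of norm at most $\delta$. For $W\in\C^{k,k}$ we put
\[
\cN(W):=2^{-k}\sum_{\Sigma}|\det(I-W\Sigma)|,
\]
where $\Sigma$ runs through the diagonal matrices with diagonal entries $\pm1$.

\subsection{Ports, natural frequencies and the tolerance radius}

The \emph{port number} of \eqref{blocks} is
\[
\rank R_1+\rank R_2+\rank J_1+\rank J_2 .
\]
Let $J_0$ be the matrix $J$ with $J_1$ and $J_2$ replaced by zero. A number $\omega>0$ is a \emph{natural frequency} if
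\[
\dim\ker(i\omega E-J_0)-\dim(\ker E\cap\ker J_0)>0,
\]
and this difference is its multiplicity. Frequencies are always counted with multiplicity. In Example~\ref{ex:mech} they are the positive roots of $\det(K-\omega^2M)$. A \emph{$\beta$-band} is a set $\{\omega>0:|\omega^2/\Omega^2-1|\le\beta\}$ with $\Omega>0$. The octaves $[\omega_0,2\omega_0]$ are exactly the $\frac35$-bands.

\begin{definition}\label{def:radius}
For $0<\delta\le\frac12$, the \emph{tolerance radius} $\rho_\delta$ is the infimum of $\|\Gamma\|$ over all $V\in\cV_\delta$ and all real symmetric $\Gamma$ such that $S=I+V+\Gamma\ge0$ and $(E(S),J-R)$ is not robustly asymptotically stable.
\end{definition}

Here $V$ models the tolerances, and $\Gamma$ models stray couplings between the components. We say that $S>0$ has an \emph{undamped mode} if
\[
(i\omega E(S)-J+R)x=0\quad\text{for some }\omega>0\text{ and }x=(x_1,x_2)\text{ with }A^Tx_1\ne0 .
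\]
Then the pair is singular or has the eigenvalue $i\omega$, so it is not robustly asymptotically stable.

\subsection{Reduction to the components}

The next lemma eliminates the algebraic constraints. It requires neither regularity nor a bound on the index.

\begin{lemma}\label{lem:reduction}
Let the port number be at most $m$. There are a subspace $\cD\subseteq\R^k$, with orthogonal projector $P$, and a symmetric positive semidefinite operator $L$ on $\cD$ with the following properties.
\begin{itemize}
\item[a)] The positive eigenvalues of $L$ are the squares of the natural frequencies, with the same multiplicities.
\item[b)] With orthonormal real eigenvectors $u_j$ and eigenvalues $\lambda_j$ of $L$, let
\begin{equation}\label{T}
T(z):=z(L-z)^{-1}P=\sum_j\frac{z}{\lambda_j-z}\,u_ju_j^T .
\end{equation}
For every $z>0$ that is not an eigenvalue of $L$, there is a subspace $\cU\subseteq\R^k$ of codimension at most $m$ such that every real symmetric $S>0$ with
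\[
w=(S-I)T(z)w\quad\text{for some }w\in\cU\setminus\{0\}
\]
has an undamped mode.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cL$ be the space of real pairs $(y,f)$ for which there are real $v,q$ with
\begin{equation}\label{relation}
y=A^Tv,\qquad F^Tq=Af,\qquad E_2q=Fv .
\end{equation}
Two such pairs satisfy $y^Tf'=v^TF^Tq'=q^TE_2q'$, which is a symmetric nonnegative form. Let $\cD$ be the space of first components. If $(0,f)\in\cL$, then $f\perp\cD$. Hence $Ly:=Pf$ is well defined, symmetric and positive semidefinite, and
\begin{equation}\label{graph}
\cL\subseteq\{(y,f):y\in\cD,\ Pf=Ly\}.
\end{equation}
The space on the right has dimension $k$. The matrices $E-J_0$ and $(E-J_0)^T$ both have the kernel $\ker E\cap\ker J_0$, which is orthogonal to $(Ag,0)$ for every $g\in\R^k$. So $(E-J_0)(v,q)=(Ag,0)$ is solvable, and then $(A^Tv,g-A^Tv)\in\cL$. Thus $(y,f)\mapsto y+f$ maps $\cL$ onto $\R^k$, and \eqref{graph} is an equality.

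For $x=(v,q/(i\omega))$, the equation $(i\omega E(S)-J_0)x=0$ reads
\begin{equation}\label{lossless}
F^Tq=\omega^2ASA^Tv,\qquad E_2q=Fv .
\end{equation}
For $S=I$, the map $(v,q)\mapsto A^Tv$ sends the real solutions of \eqref{lossless} onto $\ker(L-\omega^2)$. A solution with $A^Tv=0$ satisfies $F^Tq=0$, hence $q^TE_2q=q^TFv=0$ and $E_2q=Fv=0$. The kernel of the map is therefore $\ker E\cap\ker J_0$. This proves a).

For $w\in\R^k$ and $y=T(z)w$, the pair $(y,z(y+w))$ lies in $\cL$. Choose $v,q$ satisfying \eqref{relation} for this pair and depending linearly on $w$, and set
\[
\cU:=\{w:R_1v=J_1v=0,\ R_2q=J_2q=0\}.
\]
Its codimension is at most $m$. If $0\ne w\in\cU$ and $w=(S-I)y$, then $y\ne0$ and \eqref{lossless} holds with $\omega=\sqrt z$. Moreover, $(J-J_0)x=0$. Since $R\ge0$, the conditions $R_1v=0$ and $R_2q=0$ give $Rx=0$. So $x$ is an undamped mode.
\end{proof}

\subsection{Triangular matrices with semidefinite Hermitian part}

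We will use a crude form of an estimate of Davies and Simon \cite{DavS06}.

\begin{lemma}\label{lem:triangular}
If $X$ is block triangular with $p$ diagonal blocks and $X+X^*\ge0$, then $\|X\|\le2p\max_j\|X_{jj}\|$.
\end{lemma}

\begin{proof}
Every nonzero off-diagonal block of $X$ is also a block of $X+X^*\ge0$. Its norm is thus at most $2\max_j\|X_{jj}\|$. Finally, $\|X\|$ is at most $p$ times the largest norm of a block.
\end{proof}

\section{Upper bounds for arbitrary interconnections}\label{sec:upper}

Throughout this section, $m$ is an integer with $1\le m\le k$, and $\ell:=k/m$.

\subsection{A counting lemma}

By Lemma~\ref{lem:reduction}, we have to solve $w=VT(z)w$ approximately, with $V\in\cV_\delta$ and with $m$ linear constraints on $w$. The next lemma shows that this is possible whenever the mean determinant is large.

\begin{lemma}\label{lem:count}
Let $W\in\R^{k,k}$ be symmetric, let $\cU\subseteq\R^k$ have codimension at most $m$, and let $0<\rho\le1$. Suppose that
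\begin{equation}\label{hyp}
\|w-VWw\|\ge\rho\,\|Ww\|\qquad\text{for all }w\in\cU,\ V\in\cV_1 .
\end{equation}
Then, for every $\tau\ge1$,
\[
\cN(W)\le\Big(\frac{32e^2\,\tau\,\ell^{3/2}}{\rho}\Big)^m\,\big|\det(I-iW/\tau)\big| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the constraints detect every exact solution.}
Let $\mathcal G=\{(Ww,w):w\in\R^k\}$ and $\mathcal G_0=\{(Ww,w):w\in\cU\}$. Let $Bw$ be the orthogonal projection of $(Ww,w)$ onto the orthogonal complement of $\mathcal G_0$ in $\mathcal G$. Then $\rank B\le m$ and $B^TB\le I+W^2$. We claim that
\begin{equation}\label{detect}
y=Ww,\quad w=Vy,\quad V\in\cV_1\qquad\Longrightarrow\qquad\|Bw\|\ge\tfrac13\rho\|y\| .
\end{equation}
Write $(y,w)=(y',w')+(y'',w'')$ with $(y',w')\in\mathcal G_0$ and $(y'',w'')=Bw$. By \eqref{hyp},
\[
\rho\|y'\|\le\|w'-Vy'\|=\|w''-Vy''\|\le\sqrt2\,\|Bw\| .
\]
Hence $\|y\|\le(1+\sqrt2/\rho)\|Bw\|\le3\|Bw\|/\rho$.

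\emph{Step 2: a nonlinear equation with many solutions.}
Apply the triangle wave $\phi(t)=\dist(t,2\Z)$ to vectors entrywise, and define
\[
\Psi(y):=y-W\phi(y).
\]
On the cell $Q_a=a+(0,1)^k$, $a\in\Z^k$, this map is affine with linear part $I-W\diag((-1)^{a_i})$. Also, $\Psi(y+2b)=\Psi(y)+2b$ for $b\in\Z^k$.

To keep solutions apart, we discard points that are close to too many cells. Put $\kappa=\pi\ell^2$ and
\[
g(y):=\sum_{a\in\Z^k}e^{-\kappa\dist(y,Q_a)^2}.
\]
This function is $\Z^k$-periodic, and its mean over a cell is
\[
\int_{\R^k}e^{-\kappa\dist(y,Q_0)^2}dy=\big(1+\sqrt{\pi/\kappa}\big)^k=(1+1/\ell)^k\le e^m .
\]
Call $y$ \emph{good} if $g(y)\le2e^m$ and $y$ lies in a cell on which $\Psi$ is injective. By Markov's inequality, the good points fill at least half of each such cell. Let $r=\sqrt{m/\kappa}$. A cell within distance $r$ of $y$ contributes at least $e^{-m}$ to $g(y)$. Therefore
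\begin{equation}\label{cells}
\text{at most $2e^{2m}$ cells are within distance $r$ of a good point.}
\end{equation}

Let $G_a$ be the set of good points in $Q_a$, and let $\nu(f)$ be the number of good solutions of $\Psi(y)=f$. This number is finite, because the solutions form a bounded set and each $G_a$ contains at most one of them. Since $\Psi(G_{a+2b})=\Psi(G_a)+2b$,
\[
\int_{[0,2]^k}\nu(f)\,df=\sum_{a\in\{0,1\}^k}\operatorname{vol}\Psi(G_a)\ge\tfrac12\,2^k\,\cN(W).
\]
So some $f$ has at least $\cN(W)/2$ good solutions. Among them, choose a maximal subset $Y$ with pairwise distances greater than $r$. By \eqref{cells},
\begin{equation}\label{many}
\cN(W)\le4e^{2m}\,|Y| .
\end{equation}

\emph{Step 3: the pigeonhole principle.}
Let $y,\tilde y\in Y$ be distinct, and put $w=\phi(y)-\phi(\tilde y)$. Then $y-\tilde y=Ww$. As $\phi$ is real and $1$-Lipschitz, we also have $w=V(y-\tilde y)$ for some $V\in\cV_1$. By \eqref{detect}, the points $B\phi(y)$, $y\in Y$, have pairwise distances greater than $d:=\rho r/3$.

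The vectors $\phi(y)$ lie in $[0,1]^k$, and thus in a ball of radius $\sqrt k/2$. So the points $B\phi(y)$ lie in a possibly degenerate ellipsoid in an $m$-dimensional space, with semi-axes $\sqrt k\,\sigma_j/2$, where $\sigma_1\ge\dots\ge\sigma_m$ are the largest singular values of $B$. The balls of radius $d/2$ around these points are disjoint. Comparing support functions shows that they are contained in an ellipsoid with semi-axes $\big((k\sigma_j^2+d^2)/2\big)^{1/2}$. Comparing volumes then gives
\[
|Y|\le\prod_{j=1}^m\big(2+2k\sigma_j^2/d^2\big)^{1/2}.
\]
Let $\mu_j$ be the eigenvalues of $W$, ordered by decreasing modulus. We have $\sigma_j^2\le1+\mu_j^2\le\tau^2(1+\mu_j^2/\tau^2)$ and $k/d^2=9\pi\ell^3/\rho^2$. Since $2+18\pi<64$,
\[
|Y|\le\Big(\frac{8\tau\ell^{3/2}}{\rho}\Big)^m\prod_{j=1}^m\Big(1+\frac{\mu_j^2}{\tau^2}\Big)^{1/2}
\le\Big(\frac{8\tau\ell^{3/2}}{\rho}\Big)^m\big|\det(I-iW/\tau)\big| .
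\]
Together with \eqref{many}, this proves the lemma.
\end{proof}

\subsection{A determinantal bound for the tolerance radius}

Lemma~\ref{lem:count} needs a real frequency, where $T(z)$ has poles and is difficult to estimate. The maximum principle allows us to work at a complex point instead.

\begin{theorem}\label{thm:det}
Consider a dHDAE \eqref{dhdae}, \eqref{blocks} with port number at most $m$. Let $0<\delta\le\frac12$ and $\Im z_0>0$, put $W_0=\delta T(z_0)$, and suppose that
\[
\varepsilon:=650\,\ell^{3/2}\max\{1,\ell\|W_0\|\}\;\cN(W_0)^{-1/m}<1 .
\]
Then there are $V\in\cV_\delta$ and a real symmetric $\Gamma$ with $\|\Gamma\|<\delta\varepsilon$ such that $I+V+\Gamma$ is positive definite and has an undamped mode.
\end{theorem}

\begin{proof}
Put $\tau=\max\{1,\ell\|W_0\|\}$ and $\eta=\delta/\tau$. For each sign matrix $\Sigma$, consider the rational function
\[
h_\Sigma(z):=\frac{\det(I-\delta T(z)\Sigma)}{\det(I-i\eta T(z))}
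=\frac{\det\big(L-z(I+\delta P\Sigma P)\big)}{\det\big(L-(1+i\eta)z\big)},
\]
where the determinants on the right are taken on $\cD$. Its poles in $\C\setminus\{0\}$ are among the points $\lambda_j/(1+i\eta)$ with $\lambda_j>0$, which lie in the open lower half plane. At $z=0$ and $z=\infty$, the function $T$ is holomorphic and real symmetric, so $h_\Sigma$ has no pole there. Hence
\[
u(z):=2^{-k}\sum_\Sigma|h_\Sigma(z)|
\]
is subharmonic in the upper half plane and continuous on its closure, including $\infty$.

For $z\le0$ and for $z=\infty$, the matrix $T(z)$ is real symmetric with $\|T(z)\|\le1$. All determinants $\det(I-\delta T(z)\Sigma)$ are then positive. They are affine in each entry of $\Sigma$, so their mean is $1$. As $|\det(I-i\eta T(z))|\ge1$, we get $u\le1$ on this part of the boundary.

At $z_0$ we have $\|\eta T(z_0)\|\le1/\ell$, so $|\det(I-i\eta T(z_0))|\le e^m$ and
\[
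u(z_0)\ge e^{-m}\cN(W_0)>1 .
\]
The last inequality follows from $\varepsilon<1$. By the maximum principle, $u(z)\ge u(z_0)$ for some $z>0$. Since $32e^3<650$ and $u$ is continuous, there is a $z>0$, not an eigenvalue of $L$, with
\[
\frac{\cN(\delta T(z))}{|\det(I-i\delta T(z)/\tau)|}=u(z)>\Big(\frac{32e^2}{650}\Big)^m\cN(W_0)=\Big(\frac{32e^2\tau\ell^{3/2}}{\varepsilon}\Big)^m .
\]

Take the subspace $\cU$ that Lemma~\ref{lem:reduction} provides for this $z$. By Lemma~\ref{lem:count}, condition \eqref{hyp} fails for $W=\delta T(z)$ and $\rho=\varepsilon$. So there are $w\in\cU$ and $V\in\cV_\delta$ such that $y=T(z)w$ satisfies
\[
\|w-Vy\|<\delta\varepsilon\|y\| .
\]
In particular, $y\ne0$ and $w\ne0$. Some multiple $\Gamma$ of a real symmetric orthogonal matrix (a Householder reflection or the identity) maps $y$ to $w-Vy$, and then $\|\Gamma\|<\delta\varepsilon$. The matrix $S=I+V+\Gamma$ is positive definite and satisfies $w=(S-I)y$. Lemma~\ref{lem:reduction}\,b) completes the proof.
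\end{proof}

\subsection{Bounds in terms of the natural frequencies}

The mean determinant is large at complex points because the phases of its terms vary.

\begin{lemma}\label{lem:growth}
Let $W\in\C^{k,k}$ with $\|W\|<1$, and put $c_i=\max\{0,\ \Im W_{ii}-\|W\|^2/(1-\|W\|)\}$. Then
\[
\cN(W)\ge\prod_{i=1}^k(1+c_i^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $V\in\cV_1$ we have
\[
\det\big(I-W(V\pm e_ie_i^T)\big)=(1\mp\gamma)\det(I-WV),\qquad\gamma=e_i^T(I-WV)^{-1}We_i .
\]
The Neumann series gives $|\gamma-W_{ii}|\le\|W\|^2/(1-\|W\|)$, so $|\Im\gamma|\ge c_i$. Consequently,
\[
|1+\gamma|+|1-\gamma|=|1+\gamma|+|1-\bar\gamma|\ge|2+\gamma-\bar\gamma|\ge2(1+c_i^2)^{1/2}.
\]
Starting from $V=0$, we apply this for $i=1,\dots,k$ in turn.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a dHDAE \eqref{dhdae}, \eqref{blocks} with $k$ components and port number at most $m$, where $1\le m\le k$. Let $\ell=k/m$ and $0<\delta\le\frac12$. Suppose that at least $\theta k$ natural frequencies lie in a $\beta$-band, where $0<\theta\le1$ and $0<\beta\le\frac35$. Define $\varepsilon$ in either of the following ways.
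\begin{itemize}
\item[a)] In general, with $t=\min\{\delta/\beta,\ \theta/15\}$,
\[
\varepsilon=650\,\ell^{5/2}\exp\Big(-\frac{t^2\theta^2}{210}\,\ell\Big).
\]
\item[b)] If $\theta=1$ and $\beta\le\delta/3$,
\[
\varepsilon=2000\,\ell^{5/2}\Big(\frac{3\beta}{\delta}\Big)^{\ell-1}.
\]
\end{itemize}
If $\varepsilon<1$, then there are $V\in\cV_\delta$ and a real symmetric $\Gamma$ with $\|\Gamma\|<\delta\varepsilon$ such that $I+V+\Gamma$ is positive definite and has an undamped mode. In particular, $\rho_\delta\le\delta\varepsilon$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the center of the band, and take $z_0=\Omega^2(1+i\beta)$. By \eqref{T}, the matrix $T(z_0)$ is normal, and its nonzero eigenvalues are
\[
\zeta_j=\frac{1+i\beta}{x_j-1-i\beta},\qquad x_j=\lambda_j/\Omega^2\ge0 .
\]
They satisfy
\begin{equation}\label{zeta}
|\zeta_j|\le\frac{\sqrt{1+\beta^2}}{\beta},\qquad\Im\zeta_j=\frac{\beta x_j}{(x_j-1)^2+\beta^2}\ge0 .
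\end{equation}
By Lemma~\ref{lem:reduction}\,a), at least $\theta k$ indices have $|x_j-1|\le\beta$.

a) For these indices, $\Im\zeta_j\ge(1-\beta)/(2\beta)\ge1/(5\beta)$. We use only the tolerance $t\beta\le\delta$, and put $W_0=t\beta\,T(z_0)$. Then
\[
\|W_0\|\le1.17\,t\le0.078,\qquad\Im\tr W_0\ge\frac{t\theta k}{5},\qquad\frac{\|W_0\|^2}{1-\|W_0\|}\le1.5\,t^2\le\frac{t\theta}{10}.
\]
The numbers $c_i$ of Lemma~\ref{lem:growth} thus satisfy $c_i\le0.078$ and $\sum_ic_i\ge t\theta k/10$. By the Cauchy--Schwarz inequality,
\[
\log\cN(W_0)\ge0.49\sum_ic_i^2\ge\frac{t^2\theta^2k}{210}.
\]
Since $\max\{1,\ell\|W_0\|\}\le\ell$, the claim follows from Theorem~\ref{thm:det}, applied with the tolerance $t\beta$.

b) Here $\cD=\R^k$, and $|\zeta_j|\ge1/(\sqrt2\,\beta)$ for all $j$. With $W_0=\delta T(z_0)$, every singular value of $I-W_0\Sigma$ is at least
\[
\frac{\delta}{\sqrt2\,\beta}-1\ge\frac{\delta}{3\beta}.
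\]
So $\cN(W_0)^{-1/m}\le(3\beta/\delta)^\ell$. As $\beta\le\frac16$, \eqref{zeta} gives $\max\{1,\ell\|W_0\|\}\le1.02\,\ell\delta/\beta$. The claim follows from Theorem~\ref{thm:det} and $650\cdot1.02\cdot3<2000$.
\end{proof}

Let $d_{im}^{\mathcal S_i}$ denote the distance to a system with purely imaginary eigenvalues under the perturbations of \cite{BMPS26}. These preserve symmetry and semidefiniteness and are measured by $(\|\Delta_E\|^2+\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$. The next result concerns a system that differs from the nominal one \emph{only} by the component tolerances.

\begin{corollary}\label{cor:damping}
In Theorem~\ref{thm:main}, let $\varepsilon<1$ and let the nominal system be robustly asymptotically stable. Then there is a $V\in\cV_\delta$ such that $E_V=E(I+V)$ satisfies
\[
d_{im}^{\mathcal S_i}(E_V,J,R)\le\|E\|\,\delta\varepsilon,
\]
and $(E_V,J-R)$ has a finite eigenvalue $\lambda\ne0$ with damping ratio
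\[
\frac{|\Re\lambda|}{|\lambda|}\le4(k+n_2)\,\delta\varepsilon .
\]
\end{corollary}

\begin{proof}
Take $V$, $\Gamma$ and the undamped mode $(\omega,x)$ from Theorem~\ref{thm:main}. The matrix $J-R$ is nonsingular by nominal stability. So every pair $(E(S),J-R)$ is regular and does not have the eigenvalue zero. The perturbation $\Delta_E=\diag(A\Gamma A^T,0)$ of $E_V$ creates the eigenvalue $i\omega$, and $\|\Delta_E\|\le\|E\|\,\|\Gamma\|$. This proves the first bound.

For the second bound, we may assume that $i\omega$ is not an eigenvalue of $(E_V,J-R)$. Write $E_V=CC^T$ with $C=\diag(A(I+V)^{1/2},E_2^{1/2})$, and put
\[
X=C^T(i\omega E_V-J+R)^{-1}C,\qquad\tilde\Gamma=(I+V)^{-1/2}\,\Gamma\,(I+V)^{-1/2}.
\]
The vector $C^Tx\ne0$ satisfies $C^Tx=-i\omega X\diag(\tilde\Gamma,0)\,C^Tx$. Since $\|\tilde\Gamma\|\le2\delta\varepsilon$, we get $\|X\|\ge1/(2\omega\delta\varepsilon)$.

Now $X+X^*\ge0$. Lemma~\ref{lem:triangular}, applied to a Schur form of $X$, gives an eigenvalue $\mu$ with $|\mu|\ge\|X\|/(2(k+n_2))$. It is also an eigenvalue of $(i\omega E_V-J+R)^{-1}E_V$. Hence $\lambda=i\omega-1/\mu$ is an eigenvalue of $(E_V,J-R)$. Finally,
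\[
\omega\,\frac{|\Re\lambda|}{|\lambda|}=\dist(i\omega,\R\lambda)\le|i\omega-\lambda|\le4(k+n_2)\,\omega\delta\varepsilon .\qedhere
\]
\end{proof}

\section{Lower bounds for chains and gyroscopic cascades}\label{sec:lower}

In this section $0<\delta\le\frac14$ and $0<\beta\le\frac12$, and $\ell$ is a positive integer. Let $K_\ell\in\R^{\ell,\ell}$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $-\beta/2$. Its eigenvalues lie in $[1-\beta,1+\beta]$. Put
\[
\xi=\big(1+5\sqrt{\delta/\beta}\big)^2,\qquad\Lambda_1=1,\qquad\Lambda_\ell=\delta^{-1}\ell^2\xi^{\ell-1}\quad(\ell\ge2).
\]

\begin{lemma}\label{lem:chain}
Let $z>0$, $V\in\cV_\delta$ and $H=K_\ell/z-I-V$. Then
\[
\|v\|\le\Lambda_\ell\,\big(|v_1|+\|Hv\|\big)\qquad\text{for all }v\in\C^\ell .
\]
\end{lemma}

\begin{proof}
The case $\ell=1$ is trivial, so let $\ell\ge2$. If $|\lambda/z-1|\ge2\delta$ for all eigenvalues $\lambda$ of $K_\ell$, then $\|Hv\|\ge\delta\|v\|$ and we are done. Otherwise some eigenvalue satisfies $|\lambda-z|<2\delta z$, and hence $z<2\lambda\le3$. With $h=Hv$ and $v_0=0$,
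\[
v_{j+1}=a_jv_j-v_{j-1}-\frac{2z}{\beta}h_j,\qquad a_j=\frac2\beta\big(1-z(1+V_{jj})\big),\qquad1\le j<\ell .
\]
The number $a=2(1-\lambda)/\beta$ lies in $[-2,2]$, and $|a_j-a|\le\alpha:=18\delta/\beta$.

Let $y$ solve the homogeneous recurrence with $y_{i-1}=0$ and $y_i=1$. The Chebyshev polynomials of the second kind satisfy $|U_j(a/2)|\le j+1$. Variation of constants therefore gives
\[
|y_{i+j}|\le(j+1)+\alpha\sum_{s=0}^{j-1}(j-s)\,|y_{i+s}| .
\]
The sequence $U_j(1+\alpha/2)$ satisfies this relation with equality. By induction,
\[
|y_{i+j}|\le U_j(1+\alpha/2)\le(j+1)(1+\sqrt\alpha)^{2j}\le(j+1)\xi^j .
\]
By superposition, every entry of $v$ obeys
\[
|v_j|\le\ell\,\xi^{\ell-1}|v_1|+\frac6\beta\,\ell^{3/2}\xi^{\ell-2}\|h\| .
\]
The claim follows because $6/\beta\le\xi/\delta$.
\end{proof}

We now take $p$ such chains. In Example~\ref{ex:mech}, let $k=p\ell$, $M=I$ and $K=\diag(K_\ell,\dots,K_\ell)$. All $k$ natural frequencies then lie in a $\beta$-band. Let $b_j\in\R^k$ be the first coordinate vector of the $j$th chain. The second construction below is a cascade of the kind that underlies Liv\v sic's triangular models \cite{Liv73}.

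\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[a)] Let $\ell\ge2$, $J_1=0$ and $R_1=\sum_jb_jb_j^T$. This reciprocal system has port number $p$, and
\[
\rho_\delta\ge\Lambda_\ell^{-1}.
\]
\item[b)] Let $\ell\ge1$, $b=\sum_jb_j$, and
\[
R_1=\frac1p\,bb^T,\qquad J_1=\frac1p\sum_{i>j}(b_jb_i^T-b_ib_j^T).
\]
This system has one damper, $\rank J_1\le p$ and $\|R_1\|,\|J_1\|\le1$. It satisfies
\[
\rho_\delta\ge\frac1{32\,p^2\Lambda_\ell^2}.
\]
In particular, $\rho_\delta\ge1/(32k^2)$ for $\ell=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Both bounds are smaller than $\frac34$, so it suffices to consider $S=I+V+\Gamma>0$. Then $E(S)>0$, the matrix $J-R$ is nonsingular, and all eigenvalues lie in the closed left half plane. So stability can be lost only through an eigenvalue $i\omega$ with $\omega>0$. Eliminating the positions and putting $z=\omega^2$, we obtain a vector $v\ne0$ with
\begin{equation}\label{mode}
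(Z+i\Gamma)v=0,\qquad Z=-iH+\frac1\omega(R_1-J_1),\qquad H=\frac Kz-I-V .
\end{equation}
The matrix $H=\diag(H_1,\dots,H_p)$ is block diagonal.

a) The real part of $v^*(Z+i\Gamma)v=0$ gives $b_j^Tv=0$ for all $j$. Hence $Hv=\Gamma v$. Applying Lemma~\ref{lem:chain} to each chain yields $\|v\|\le\Lambda_\ell\|\Gamma v\|$.

b) We have
\[
R_1-J_1=\frac1p\Big(\sum_jb_jb_j^T+2\sum_{i>j}b_ib_j^T\Big).
\]
So $Z$ is block lower triangular, with diagonal blocks $Z_j=-iH_j+\kappa e_1e_1^T$, where $\kappa=1/(p\omega)$. We show that
\begin{equation}\label{Zj}
\sigma:=\|Z_jy\|\ge\frac1{16p\Lambda_\ell^2}\qquad\text{for all unit vectors }y .
\end{equation}
If $z\ge4$, then $H_j\le-\frac38I$, and if $z\le\frac14$, then $H_j\ge\frac34I$. In both cases $\sigma\ge|\Im(y^*Z_jy)|\ge\frac38$.

Otherwise $1/(2p)\le\kappa\le2$, and we may assume $\sigma\le1$. From $\kappa|y_1|^2=\Re(y^*Z_jy)\le\sigma$ we get
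\[
|y_1|\le\sqrt{2p\sigma},\qquad\|H_jy\|\le\sigma+\kappa|y_1|\le\sigma+\sqrt{2\sigma}.
\]
Lemma~\ref{lem:chain} gives $1\le4\Lambda_\ell\sqrt{p\sigma}$, which is \eqref{Zj}.

Thus $Z$ is invertible. Its inverse is block triangular with diagonal blocks $Z_j^{-1}$, and it has a positive semidefinite Hermitian part because $Z$ does. Lemma~\ref{lem:triangular} gives $\|Z^{-1}\|\le32p^2\Lambda_\ell^2$. By \eqref{mode}, $\|\Gamma\|\ge1/\|Z^{-1}\|$.
\end{proof}

Let $\rho^*_\delta(k,m,\beta)$ be the supremum of $\rho_\delta$ over all systems \eqref{dhdae}, \eqref{blocks} with $k$ components, port number at most $m$, and $k$ natural frequencies in a $\beta$-band. The sizes $n_1$, $n_2$ and all coefficients are otherwise free.

\begin{corollary}\label{cor:law}
Let $0<\delta\le\frac14$ and $0<\beta\le\frac12$, and let $\ell=k/m\ge2$ be an integer.
\begin{itemize}
\item[a)] There are constants $c,C>0$, depending only on $\delta$ and $\beta$, such that for $\ell\ge C$,
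\[
e^{-Ck/m}\le\rho^*_\delta(k,m,\beta)\le e^{-ck/m}.
\]
\item[b)] There are absolute constants $c,C>0$ such that for $\beta<\delta/C$,
\[
\delta\Big(\frac{c\beta}{\delta}\Big)^{k/m-1}\le\rho^*_\delta(k,m,\beta)\le\delta\Big(\frac{C\beta}{\delta}\Big)^{k/m-1}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} for $\theta=1$ with Theorem~\ref{thm:lower}\,a) for $p=m$. In b), use that $\ell\le2^{\ell-1}$ and that $\xi\le36\delta/\beta$ for $\beta\le\delta$.
\end{proof}

\begin{remark}
The chains in Theorem~\ref{thm:lower}\,a) are asymptotically stable for every positive diagonal $S$, since an eigenvector of an irreducible tridiagonal pencil cannot vanish at the end of the chain. The matrix $\Gamma$ therefore cannot be omitted from Theorem~\ref{thm:main}. Without it, one still has the exponentially weak damping of Corollary~\ref{cor:damping}.

In the cascade with $\ell=1$ and $\Gamma=0$, the eigenvalues are the roots of $s_j\lambda^2+\lambda/k+1$, where $s_j=1+V_{jj}$. Their damping ratios are $1/(2k\sqrt{s_j})$. So the contrast between reciprocal and gyroscopic coupling is also visible in the eigenvalues.
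\end{remark}

Table~\ref{tab:summary} collects the consequences for a fixed tolerance. The last row follows from Theorem~\ref{thm:lower}\,b). The third row follows from Theorem~\ref{thm:main} with $m=p+1$ and from Theorem~\ref{thm:lower}\,b).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Damping and coupling & Every system & Some system\\
\hline
reciprocal, one damper & $\rho_\delta\le e^{-ck}$ & $\rho_\delta\ge e^{-Ck}$\\
reciprocal, $m$ dampers & $\rho_\delta\le e^{-ck/m}$ & $\rho_\delta\ge e^{-Ck/m}$\\
one damper, gyroscopic rank $\le p$ & $\rho_\delta\le e^{-ck/p}$ & $\rho_\delta\ge p^{-2}e^{-Ck/p}$\\
one damper, gyroscopic rank $\le k$ & & $\rho_\delta\ge1/(32k^2)$\\
\hline
\end{tabular}
\caption{Tolerance radii of the systems in Example~\ref{ex:mech} with all $k$ natural frequencies in one octave, for fixed $\delta\le\frac14$. In the first three rows, $k$, $k/m$ and $k/p$ are sufficiently large integers, and $c,C$ depend only on $\delta$.}
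\label{tab:summary}
\end{table}

\section{Examples}\label{sec:examples}

The first example shows that the frequency assumption can be verified from local data.

\begin{example}
In Example~\ref{ex:mech}, let $M>0$ be diagonal of size $k$. Suppose that $K$ has at most $d$ nonzero entries in each row, and that the ratios $K_{ii}/M_{ii}$ differ by at most a factor $\chi_0$. Put $\chi=d\chi_0$.

Let $\bar\lambda$ be the mean eigenvalue of $M^{-1/2}KM^{-1/2}$. All entries of this matrix are at most $\chi_0\bar\lambda$ in modulus, so all its eigenvalues are at most $\chi\bar\lambda$. The eigenvalues below $\bar\lambda/2$ contribute at most half of the trace. Hence at least $k/(2\chi)$ eigenvalues lie in $[\bar\lambda/2,\chi\bar\lambda]$, and Theorem~\ref{thm:main} applies with
\[
\beta=\frac35,\qquad\theta=\frac1{2\chi\lceil\log_4(2\chi)\rceil}.
\]

For instance, consider three-dimensional acoustic models with mesh size $h$ and $k\asymp h^{-3}$ lumped masses. Assume that $d$ and $\chi_0$ are bounded, that $G=0$, and that damping acts only on $O(h^{-2})$ boundary nodes. For every fixed $\delta$ and all small $h$, we obtain $\rho_\delta\le e^{-c/h}$. With a bounded number of point dampers, the bound becomes $e^{-c/h^3}$.
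\end{example}

The second example shows that some assumption on the frequencies is necessary.

\begin{example}
In Example~\ref{ex:mech}, take $M=I$, $K=\diag(8,8^2,\dots,8^k)$, $G=0$ and $D=\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Let $\delta\le\frac12$ and $\|\Gamma\|\le\frac14$. As in the proof of Theorem~\ref{thm:lower}\,a), a loss of stability requires a unit vector $v$ with
\[
\mathbf 1^Tv=0,\qquad(K/z-I-V)v=\Gamma v .
\]
A diagonal entry of $K/z-I-V$ can have modulus below $\frac14$ only if $8^j/z\in(\frac14,\frac74)$. This happens for at most one $j$. So all entries of $v$ but one form a vector $v'$ with $\|v'\|\le4\|\Gamma\|$. The condition $\mathbf 1^Tv=0$ gives $1\le k\|v'\|^2$. Thus $\rho_\delta\ge1/(4\sqrt k)$ for this reciprocal system with one damper, whose natural frequencies span an exponentially large range.
\end{example}

\section{Conclusions}\label{sec:conclusion}

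For dHDAEs with $k$ uncertain components and $k$ natural frequencies in one octave, the best stability radius that can be guaranteed under a fixed component tolerance is $e^{-\Theta(k/m)}$, for large integer $k/m$. Here $m$ counts the damping and gyroscopic ports. No choice of interconnection or damper strength avoids this limit, and a radius that decays only polynomially in $k$ requires $m$ to be at least of order $k/\log k$. A single damper suffices if enough gyroscopic coupling is available.

Several questions remain open. For $\delta\ll\beta$ and $k/m\to\infty$, our bounds place the coefficient of $k/m$ in the exponent only between multiples of $(\delta/\beta)^2$ and $(\delta/\beta)^{1/2}$. The constants have not been optimized, and Theorem~\ref{thm:main}\,a) is informative only for very large $k/m$. Finally, the proof shows that critical component values exist, but it gives no efficient way to find them, and it does not locate the frequency of the undamped mode.

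\end{document}
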